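\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{List-Decodable Subspace Recovery: A Short Proof by Averaging Neighbors}
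\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance of list-decodable subspace recovery consists of $n$ points in $\R^d$. An $\alpha$ fraction are independent samples from a distribution whose covariance is a projector $\Pi_*$, and an adversary supplies the others. Bakshi and Kothari used the sum-of-squares method to compute, in fixed polynomial time, $O(1/\alpha)$ projectors, one of which is within Frobenius distance $O(1/\alpha)$ of $\Pi_*$.

We give a short and elementary proof of their theorem. One convex program assigns neighbors to the samples. The candidate proposed by a sample is the average of $xx^\top$ over its neighbors, rounded to a projector. The analysis compares the optimum with two explicit feasible points and then applies the Cauchy--Schwarz inequality. It needs no sum-of-squares reasoning, no outlier-removal loop and no dimension reduction. Of the two distributional assumptions in the original proof we use only one, bounded variance of quadratic forms, and we show that this one cannot be dropped.
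\end{abstract}

\section{Introduction}

Suppose that one percent of a data set is spread isotropically over a hidden subspace, and that an adversary looks at these points and then writes down the other ninety-nine percent. The adversary can plant ninety-nine decoy subspaces, each as convincing as the real one. The most we can ask for is therefore a short list of subspaces, one of which is close to the truth.

Raghavendra and Yau~\cite{RY20} and Bakshi and Kothari~\cite{BK21} gave the first efficient algorithms for this task. The main theorem of~\cite{BK21} says that, when an $\alpha$ fraction of the data is genuine, both the list size and the Frobenius error can be made $O(1/\alpha)$ in every dimension. The exponent of the running time does not depend on $\alpha$. The proof rounds a sum-of-squares (SoS) relaxation whose constraints themselves encode SoS proofs.

In this paper we prove that theorem from first principles. The core of the argument is Lemmas~\ref{lem:opt} and~\ref{lem:avg}, whose proofs together take about half a page.

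\subsection{Our Results}

We work in the model of~\cite{BK21}.

\begin{model}[Subspace Recovery with a Majority of Outliers]
Let $0<\alpha<1$, and let $\cD$ be a distribution on $\R^d$ with mean $0$ whose covariance $\Pi_*$ is an orthogonal projector. A sample $x_1,\dots,x_n$ from $\Sub_\cD(\alpha,\Pi_*)$ contains $\alpha n$ independent draws from $\cD$, the \emph{inliers}, at an unknown set of positions $\cI$. The other points are arbitrary and may depend on the inliers.
\end{model}

\begin{definition}[Bounded Variance, {\cite[Section 6]{BK21}}]\label{def:var}
Let $C\ge1$. A mean-zero distribution $\cD$ with covariance $\Sigma$ has \emph{$C$-bounded variance of degree-$2$ polynomials} if, for all $Q\in\R^{d\times d}$,
\[
\mathrm{Var}_{x\sim\cD}\,(x^\top Qx)\le C\,\norm{\Sigma^{1/2}Q\Sigma^{1/2}}_F^2 .
\]
\end{definition}

Gaussians and the uniform distribution on $\{\pm1\}^d$ satisfy this with $C=2$. When $\Sigma$ is a projector, the right-hand side is at most $C\norm{Q}_F^2$. As in~\cite{BK21}, the algorithm is told $\alpha$ and $C$.

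\begin{theorem}\label{thm:main}
Let $\cD$ have mean $0$, covariance a projector $\Pi_*$, and $C$-bounded variance of degree-$2$ polynomials. There is an algorithm that, given $n\ge\Omega(d^4/\alpha)$ points from $\Sub_\cD(\alpha,\Pi_*)$, runs in time $O(n^6)$ and returns $O(1/\alpha)$ projectors. With probability at least $0.99$, one of them satisfies $\norm{\hat\Pi-\Pi_*}_F\le O(\sqrt C/\alpha)$.
\end{theorem}

This gives the main theorem of Bakshi and Kothari~\cite[Theorem 1.4]{BK21}, which allows $\Omega((d\log d/\alpha)^{16})$ samples and $O(n^{18})$ time. We do not treat their second theorem, on high-accuracy recovery under anti-concentration.

\begin{remark}[The hypotheses]
Bakshi and Kothari assume both certifiable hypercontractivity and bounded variance of degree-$2$ polynomials. Their abstract lists both, and their constraint system and proof use both, but the displayed statement of their Theorem~1.4 mentions only the first. The second has to be read into that statement: Appendix~\ref{app} shows that it is false otherwise. Our proof does not need hypercontractivity.
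\end{remark}

\paragraph{Discussion and Comparison with Prior Proofs.}
The proof in~\cite{BK21} uses a degree-$18$ pseudo-distribution, a compression of infinitely many constraints, SoS versions of H\"older's inequality and of cancellation, and the high-entropy and voting arguments of~\cite{KKK19}. None of these appears here.

There is also a shorter known route. It is standard to view a covariance as the mean of $xx^\top$~\cite{DKKLMS16}, and Definition~\ref{def:var} says that this random vector has bounded covariance. So the theorem of~\cite{BK21} follows from list-decodable \emph{mean} estimation~\cite{CSV17,SCV18,CMY20,DKK20,DKKLT21}. That reduction moves all the difficulty into the mean estimator. We pass to $xx^\top$ too, but then solve the problem directly. The simplest earlier estimators we know of are the following three.

\begin{itemize}
\item Steinhardt, Charikar and Valiant~\cite{SCV18} reconstruct each point as an average of about $\alpha n$ others. They alternate this with down-weighting badly reconstructed points, and then extract a low-rank part of the reconstruction matrix. The error is $O(1/\alpha)$.
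\item The SIFT algorithm of Diakonikolas, Kane, Kongsgaard, Li and Tian~\cite{DKKLT21} repeatedly whitens the top $\Theta(1/\alpha)$ principal components and down-weights points, while maintaining a ``saturation'' invariant. It then estimates the mean separately inside and outside the final subspace. Its authors present it as arguably the simplest known method, with an analysis of about five pages. Its error, $O(1/\sqrt\alpha)$, is better than ours and better than the theorem of~\cite{BK21} requires.
\item The difference-of-pairs filter of Diakonikolas, Kane, Karmalkar, Pensia and Pittas~\cite{DKKPP22} deletes edges from the complete graph on the samples until the differences along edges have bounded moments. To round, it forms a second graph of pairs with many common neighbors and prunes a random neighborhood to a clique of that graph. The error is $\alpha^{-O(1)}$.
\end{itemize}

Each of these proofs must first show that the inliers survive an iterative filter. It must then analyze a second structure: a low-rank matrix, a subspace or a clique. Our proof has neither stage. One exchange of rows replaces the filter (Lemma~\ref{lem:opt}), and the plain average over neighbors is already accurate (Lemma~\ref{lem:avg}).

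\subsection{Related Work}

\paragraph{Sources of the ideas.}
We take averaging with weights of size $O(1/(\alpha n))$ from~\cite{SCV18}, and the use of pairwise differences to cancel the unknown mean from~\cite{DKKPP22}. These two papers are the closest to ours. Letting a point opt out for a fixed price is familiar from facility location with penalties~\cite{CKMN01}. Testing an optimum against a solution built from the true inliers is a recurring step in this area~\cite{CSV17,KKK19}. To our knowledge, the program~\eqref{eq:program} and Lemma~\ref{lem:avg} are new.

\paragraph{List-decodable covariance estimation.}
Ivkov and Kothari~\cite{IK22} use SoS to handle general covariances, and recover subspaces to high accuracy under certifiable anti-concentration. Diakonikolas, Kane, Lee, Pensia and Pittas~\cite{DKLPP23} give an SoS-free recursive algorithm for Gaussians of arbitrary covariance, with relative Frobenius error $O(\alpha^{-4}\log(1/\alpha))$.

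\section{Technical Overview}

Put $y_i=x_ix_i^\top$. About $m=\alpha n/2$ of the inliers form a set $G$ on which $y_i-\Pi_*$ has mean square $O(1)$ in every direction. A single $y_i$ is still a poor estimate of $\Pi_*$, because there are $d^2$ directions. We want to reduce this noise by averaging, without knowing which points belong together.

\paragraph{Choosing neighbors.}
Each point may either spread one unit of weight over at least $m$ neighbors or pay a constant fine. We minimize the total fine plus the \emph{stretch}, which is the largest weighted sum of squared edge lengths seen in any one direction. Everyone could pay the fine, so the optimal stretch is $O(n)$. The points of $G$ could always choose one another, which adds only $O(m)$ to the stretch. If the fine is a large enough constant, few of them pay it.

\paragraph{Why the average is accurate.}
We make no claim that inliers choose inliers. Let $W_{ij}$ be the weight that $i$ gives to $j$, and let $c_j$ be the total weight that $j$ receives from $G$. Small stretch implies that the $c$-weighted second moment about $\Pi_*$ is $O(n)$ in every direction. The danger is that different inliers are pulled in different directions, so that their errors add up to something that grows with $d$.

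Cauchy--Schwarz bounds the pull on $i$, in all directions at once, in terms of $\sum_jW_{ij}/c_j$. The ratio $W_{ij}/c_j$ is $i$'s share of the weight that $j$ receives from $G$. The shares of each $j$ sum to $1$, so all the shares together sum to at most $n$. The dimension plays no part in this count.

\section{Preliminaries}

We identify $\R^{d\times d}$ with $\R^{d^2}$, with inner product $\iprod{A,B}=\tr(A^\top B)$ and norm $\norm{\cdot}_F$. A \emph{unit} matrix has $\norm{Q}_F=1$, and $\norm{\cdot}_2$ denotes the spectral norm of a matrix or the Euclidean norm of a vector. Running times count arithmetic operations, with the usual cubic charge for an eigendecomposition. The following two standard facts are needed only to implement the algorithm.

\begin{fact}[Nearest Projector]\label{fact:proj}
A projector nearest in Frobenius norm to a symmetric matrix $Z$ is the one onto the span of the eigenvectors of $Z$ with eigenvalue above $1/2$.
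\end{fact}

Indeed, $\norm{Z-P}_F^2=\norm{Z}_F^2+\tr((I-2Z)P)$ for every projector $P$.

\begin{fact}[Projected Subgradient Descent, {\cite[Theorem 3.2]{Bub15}}]\label{fact:sgd}
Let $F$ be convex, with subgradients of norm at most $L$, on a compact convex set contained in the ball of radius $R$ about a given feasible point. Then $\lceil(RL/\varepsilon)^2\rceil$ projected subgradient steps produce a feasible point whose value is within $\varepsilon$ of the minimum.
\end{fact}

\section{List-Decodable Subspace Recovery by Averaging Neighbors}

We prove Theorem~\ref{thm:main} in the following explicit form. The constants are not optimized.

\begin{theorem}[Theorem~\ref{thm:main} restated]\label{thm:explicit}
There is an absolute constant $K$ such that, for $\cD$ as in Theorem~\ref{thm:main} and $n\ge Kd^4/\alpha$, Algorithm~\ref{alg} runs in time $O(n^6)$ and returns $\lceil24/\alpha\rceil$ projectors. With probability at least $0.99$, one of them is within Frobenius distance $240\sqrt C/\alpha$ of $\Pi_*$.
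\end{theorem}

Set $m=\lceil\alpha n/2\rceil$ and $\sigma^2=4C$. Call $x_i$ \emph{short} if $\norm{x_i}_2^2\le1000d$. Let $y_i=x_ix_i^\top$ if $x_i$ is short, and $y_i=0$ otherwise. For an $n\times n$ matrix $W$ write $s_i=\sum_jW_{ij}$, and define
\[
\cW=\Bigl\{W:\ 0\le W_{ij}\le\tfrac1m\ \text{ and }\ s_i\le1\ \text{ for all } i,j\Bigr\},
\qquad
S(W)=\max_{\norm{Q}_F=1}\ \sum_{i,j}W_{ij}\iprod{y_i-y_j,Q}^2 .
\]
The stretch $S$ is a maximum of linear functions of $W$, so the following program is convex:
\begin{equation}\label{eq:program}
\min_{W\in\cW}\ F(W),\qquad\text{where}\quad F(W)=S(W)+24\sigma^2\sum_{i=1}^n(1-s_i).
\end{equation}

\begin{mdframed}
\begin{algorithm}[Neighbor Averaging]\label{alg}\mbox{}
\begin{description}
\item[Given:] Points $x_1,\dots,x_n$ and the parameters $\alpha$ and $C$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Find $W\in\cW$ that solves~\eqref{eq:program} up to additive error $\sigma^2m$.
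\item Let $z_i=\frac1{s_i}\sum_jW_{ij}y_j$, with $z_i=0$ if $s_i=0$.
\item Draw $\lceil24/\alpha\rceil$ indices from $[n]$, uniformly and independently.
\end{enumerate}
\item[Output:] For each index $i$ drawn, a projector $\hat\Pi_i$ nearest to $z_i$.
\end{description}
\end{algorithm}
\end{mdframed}

\subsection{Analysis of Algorithm~\ref{alg}}

Call a set $G\subseteq[n]$ \emph{good} if $|G|=m$ and
\begin{equation}\label{eq:good}
\sum_{i\in G}\iprod{y_i-\Pi_*,Q}^2\le\sigma^2m\qquad\text{for every unit }Q .
\end{equation}
A routine second-moment calculation (Lemma~\ref{lem:sample}) shows that a good set exists with probability at least $0.997$. The rest of the analysis consists of two deterministic lemmas.

\begin{lemma}[Good Points Choose Neighbors]\label{lem:opt}
If $G$ is good, the matrix $W$ found in Step 1 satisfies
\[
S(W)\le25\sigma^2n\qquad\text{and}\qquad\sum_{i\in G}(1-s_i)\le\frac m8 .
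\]
\end{lemma}

\begin{lemma}[Neighbor Averages Are Accurate]\label{lem:avg}
If $G$ is good, then every $W\in\cW$ satisfies
\[
\sum_{i\in G}\Bigl\lVert\sum_jW_{ij}(y_j-\Pi_*)\Bigr\rVert_F^2\le\frac nm\bigl(2S(W)+2\sigma^2m\bigr).
\]
\end{lemma}

The theorem follows from these by counting.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Suppose that a good set $G$ exists. Since $\sum_jW_{ij}(y_j-\Pi_*)=s_i(z_i-\Pi_*)$ and $m\le n$, the two lemmas give
\[
\sum_{i\in G}(1-s_i)\le\frac m8
\qquad\text{and}\qquad
\sum_{i\in G}s_i^2\,\norm{z_i-\Pi_*}_F^2\le\frac{52\sigma^2n^2}{m}.
\]
Let $\rho=30\sigma n/m\le120\sqrt C/\alpha$. By the first bound, at most $m/4$ indices of $G$ have $s_i<1/2$. By the second, at most $52m/225<m/4$ of them have both $s_i\ge1/2$ and $\norm{z_i-\Pi_*}_F>\rho$. So at least $m/2\ge\alpha n/4$ indices satisfy $\norm{z_i-\Pi_*}_F\le\rho$. Step 3 misses all of these with probability at most $(1-\alpha/4)^{24/\alpha}\le e^{-6}<0.003$. For any such index, since $\Pi_*$ is itself a projector,
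\[
\norm{\hat\Pi_i-\Pi_*}_F\le\norm{\hat\Pi_i-z_i}_F+\norm{z_i-\Pi_*}_F\le2\rho .
\]
Including the event that no good set exists, the failure probability is below $0.01$.

\emph{Running time.} We apply Fact~\ref{fact:sgd} starting from $W=0$. Every $W\in\cW$ has $\norm{W}_F^2\le n/m\le2/\alpha$. A subgradient of $F$ has entries $\iprod{y_i-y_j,Q}^2-24\sigma^2$, where $Q$ attains the maximum in $S(W)$. As $\norm{y_i}_F\le1000d$, its norm is $O(\sigma^2d^2n)$. Accuracy $\sigma^2m$ thus takes $O(d^4/\alpha^3)=O(n^3)$ steps.

In each step, $Q$ is a top eigenvector of a $d^2\times d^2$ matrix that takes $O(n^2d^4)$ operations to form. To project onto $\cW$, subtract a scalar $\tau\ge0$ from each row and clip its entries to $[0,1/m]$. Here $\tau$ is the least value that makes the clipped row sum at most $1$, and it is found by sorting. A step therefore costs $O(n^3)$. The rest of the algorithm is cheaper, by Fact~\ref{fact:proj}.
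\end{proof}

If the rank $r$ of $\Pi_*$ is known, one may instead round to the nearest projector of rank $r$, given by the top $r$ eigenvectors of $z_i$. The proof is unchanged.

\subsection{Proofs of Lemmas~\ref{lem:opt} and~\ref{lem:avg}}

In both proofs, given a unit $Q$, we write $a_j=\iprod{y_j-\Pi_*,Q}$. Then $\sum_{i\in G}a_i^2\le\sigma^2m$ and $\sum_{i,j}W_{ij}(a_i-a_j)^2\le S(W)$.

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Comparing $W$ with the zero matrix gives $S(W)\le F(W)\le F(0)+\sigma^2m\le25\sigma^2n$.

Next, obtain $W'\in\cW$ from $W$ by replacing each row indexed by $G$ with the uniform distribution on $G$. In any unit direction $Q$, the new rows contribute
\[
\frac1m\sum_{i,j\in G}(a_i-a_j)^2=2\sum_{i\in G}a_i^2-\frac2m\Bigl(\sum_{i\in G}a_i\Bigr)^2\le2\sigma^2m ,
\]
so $S(W')\le S(W)+2\sigma^2m$. The new rows pay no fine. Hence
\[
F(W)-\sigma^2m\le F(W')\le F(W)+2\sigma^2m-24\sigma^2\sum_{i\in G}(1-s_i),
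\]
which rearranges to the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let $B=2S(W)+2\sigma^2m$ and $c_j=\sum_{i\in G}W_{ij}$. If $c_j=0$ then $W_{ij}=0$ for all $i\in G$, and we omit such $j$ from the sums below. For every unit $Q$, the inequalities $a_j^2\le2(a_i-a_j)^2+2a_i^2$ and $s_i\le1$ give
\[
\sum_jc_ja_j^2=\sum_{i\in G}\sum_jW_{ij}a_j^2\le2\sum_{i\in G}\sum_jW_{ij}(a_i-a_j)^2+2\sum_{i\in G}a_i^2\le B .
\]
Fix $i\in G$. By Cauchy--Schwarz and $W_{ij}\le1/m$,
\[
\Bigl(\sum_jW_{ij}a_j\Bigr)^2\le\Bigl(\sum_jc_ja_j^2\Bigr)\Bigl(\sum_j\frac{W_{ij}^2}{c_j}\Bigr)\le\frac Bm\sum_j\frac{W_{ij}}{c_j}.
\]
The right-hand side does not depend on $Q$. We may therefore maximize the left-hand side over unit $Q$, separately for each $i$, and then sum:
\[
\sum_{i\in G}\Bigl\lVert\sum_jW_{ij}(y_j-\Pi_*)\Bigr\rVert_F^2\le\frac Bm\sum_j\frac{\sum_{i\in G}W_{ij}}{c_j}\le\frac{Bn}m .\qedhere
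\]
\end{proof}

\section{Bounded Variance Under Sampling}

It remains to find a good set among the inliers.

\begin{lemma}[Existence of a Good Set]\label{lem:sample}
If $\alpha n\ge Kd^4$ for a large enough absolute constant $K$, then $\cI$ contains a good set with probability at least $0.997$.
\end{lemma}

\begin{proof}
Let $N=\alpha n$. Since $\E\norm{x}_2^2=\tr\Pi_*\le d$, Markov's inequality shows that an inlier fails to be short with probability at most $0.001$. By Markov's inequality again, with probability at least $0.998$ at least $N/2$ inliers, and hence at least $m$, are short.

For $i\in\cI$, let $e_i\in\R^{d^2}$ equal $x_ix_i^\top-\Pi_*$ if $x_i$ is short, and $0$ otherwise. These vectors are i.i.d.\ and have length at most $1001d$. Let $M=\frac1N\sum_{i\in\cI}e_ie_i^\top$. For unit $Q$ we have $\E\iprod{e_i,Q}^2\le\mathrm{Var}(x^\top Qx)\le C$, so $\norm{\E M}_2\le C$. By independence,
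\[
\E\norm{M-\E M}_F^2\le\frac{(1001d)^4}N\le0.001
\]
once $K$ is large enough. So $\norm{M}_2\le C+1\le2C$ with probability at least $0.999$.

When both events occur, let $G$ consist of any $m$ short inliers. For every unit $Q$,
\[
\sum_{i\in G}\iprod{y_i-\Pi_*,Q}^2\le N\norm{M}_2\le2CN\le\sigma^2m .\qedhere
\]
\end{proof}

\appendix

\section{Hypercontractivity Alone Does Not Suffice}\label{app}

This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows that the bounded-variance assumption of~\cite{BK21} cannot be left out of their theorem.

Following~\cite{BK21}, call $\cD$ \emph{$(C,2h)$-certifiably hypercontractive} if $(Ch)^{2h}(\E f^2)^h-\E f^{2h}$ is a sum of squares of polynomials in the entries of $Q$, where $f=x^\top Qx-\E\,x^\top Qx$ and $x\sim\cD$.

\begin{fact}[{\cite[Theorems 1.4 and 3.4]{KOTZ14}}]\label{fact:kotz}
Let $f$ be a multilinear polynomial of degree at most $k$ in independent uniform signs, and let $h\ge1$ be an integer. Then $(2h-1)^{hk}(\E f^2)^h-\E f^{2h}$ is a sum of squares of polynomials in the coefficients of $f$.
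\end{fact}

\begin{proposition}
Let $d=q^2$ with $q\ge2$, let $\alpha=1/4$, and let $n\ge8$ be a multiple of $4$. There are mean-zero distributions $\cD_1,\dots,\cD_q$ on $\R^d$, with projector covariances $\Pi_1,\dots,\Pi_q$, that are $(13,2h)$-certifiably hypercontractive for all $h\le4$ and have the following property. Suppose that an algorithm, for every $b$ and every adversary in $\Sub_{\cD_b}(\alpha,\Pi_b)$, lists with probability at least $0.99$ a matrix at Frobenius distance less than $\sqrt{q/2}$ from $\Pi_b$. Then its maximum list size is at least $q/2$.
\end{proposition}

\begin{proof}
Split the coordinates into $q$ blocks of size $q$. Take independent uniform signs $\xi_1,\dots,\xi_q$ and $g_1,\dots,g_d$. Let $x$ have $k$-th coordinate $(1+\xi_b)g_k/\sqrt2$, where $b$ is the block containing $k$. Let $\cP$ be the law of $x$, and let $\cD_b$ and $\cD_b'$ be its laws given $\xi_b=-1$ and $\xi_b=1$ respectively.

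The distribution $\cD_b$ has mean $0$, and its covariance $\Pi_b$ is the projector onto the coordinates outside block $b$. Thus $\norm{\Pi_b-\Pi_{b'}}_F=\sqrt{2q}$ for $b\ne b'$. Under $\cD_b$, the function $x^\top Qx-\E\,x^\top Qx$ has degree at most $4$ in the remaining signs, and its coefficients are linear in $Q$. Certifiable hypercontractivity follows from Fact~\ref{fact:kotz}, because $(2h-1)^2\le13h$ for $1\le h\le4$.

Given $n/4$ inliers from $\cD_b$, the adversary draws $T\sim\mathrm{Bin}(n,1/2)$. If $T\ge n/4$, it adds $T-n/4$ samples from $\cD_b$ and $n-T$ samples from $\cD_b'$, and shuffles the points. Otherwise it adds arbitrary points. Since $\cP=\frac12\cD_b+\frac12\cD_b'$, the law of the input is within total variation distance $\Pr[T<n/4]\le e^{-n/8}$ of $\cP^{\otimes n}$, by Hoeffding's inequality.

Now run the algorithm on a sample from $\cP^{\otimes n}$. For each $b$, it lists a matrix at distance less than $\sqrt{q/2}$ from $\Pi_b$ with probability at least $0.99-e^{-1}>1/2$. No matrix is that close to two of the $\Pi_b$, so the expected list size is at least $q/2$.
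\end{proof}

\end{document}
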